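# Sharp Lower Bounds for Separation and Blaschke-Type Selection of Orthogonally Convex Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the plane, one staircase-halfplane separates any two disjoint compact, path-connected, orthogonally convex sets. We determine what replaces this theorem in $\mathbb R^n$. Let $A$ and $B$ be disjoint compact connected sets whose sections by axis-aligned flats are all connected. Then $A$ can be enclosed away from $B$ by an intersection of $6$ staircase-halfspaces if $n=3$, and of $2^n$ if $n\ge4$. None of these numbers can be lowered. We also show that, for $n\ge3$, the compact, path-connected, orthogonally convex subsets of the unit cube have metric entropy of order $\delta^{-n}$, the same order as all compact subsets.

## 1 Introduction

A subset of $\mathbb R^n$ is orthogonally convex (ortho-convex) if every line parallel to a coordinate axis meets it in a connected set. A general account is given by Fink and Wood [7]. In the plane, connected ortho-convex sets satisfy analogues of several classical theorems on convex sets.

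One of these is Blaschke's selection theorem. An and Le [1] showed that a bounded infinite family of compact, path-connected, ortho-convex planar sets contains a sequence with an ortho-convex Hausdorff limit; see also Vincze and Nagy [10]. The quantitative form of a selection theorem is a bound on the metric entropy, that is, on the logarithm of the largest number of sets at mutual distance at least $\delta$. For convex subsets of a cube, Bronshtein [3] found the order $\delta^{-(n-1)/2}$.

Another is the separation theorem. Dulliev [5] separated disjoint connected ortho-convex planar sets by a monotone curve, and An and Le [1] showed that a staircase line suffices for compact sets. They ask whether their two theorems hold for $n>2$.

The planar hypothesis extends to $\mathbb R^n$ in two ways. One may require only path-connectedness and ortho-convexity, or one may require connected sections by axis-aligned flats of every dimension. Sets of the second kind are called ortho-connected [7]. They also occur as the suns of $\ell_\infty^n$ [2], as $\ell_1$-convex sets [9], and as monovex sets [4]. It is known that a point can be separated from such a set by an orthant (Lemma 2.4). It is also known that their Minkowski sums need not be ortho-connected [4, 9], so the usual reduction of two sets to a point and a set is unavailable.

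In this paper, we prove sharp lower bounds for both theorems. For compact, path-connected, ortho-convex sets in the unit cube, the metric entropy has order $\delta^{-1}$ in the plane but the maximal order $\delta^{-n}$ for $n\ge3$ (Theorem 3.3). Our main result concerns two disjoint compact ortho-connected sets. The number of staircase-halfspaces needed, in the worst case, to enclose one of them away from the other is exactly
$$1\ \ (n=2),\qquad 6\ \ (n=3),\qquad 2^n\ \ (n\ge4)$$
(Theorem 5.5). Thus, from dimension four on, a single pair can force the use of every possible orientation. The extremal pairs are polyhedral, and it does not matter which of the two sets is enclosed.

## 2 Preliminary

Throughout, $n\ge2$, $\|\cdot\|$ is the maximum norm, and $d_{\mathcal H}$ is the corresponding Hausdorff distance. We write $e_i$ for the unit vectors, $\mathbf 1=(1,\dots,1)$, and $\pi_i$ for the projection that deletes the $i$-th coordinate. For a *sign vector* $\sigma\in\{-1,1\}^n$, put
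$$Q_\sigma=\{x:\sigma_ix_i\ge0\text{ for all }i\},$$
and write $x\le_\sigma y$ if $y-x\in Q_\sigma$. The subscript is omitted when $\sigma=\mathbf 1$.

An *axis-aligned flat* is obtained by fixing some coordinates, possibly none. The empty set counts as connected. A path is *monotone* if each of its coordinates is weakly monotone. A point is *between* $x$ and $y$ if it lies in the smallest axis-aligned box containing them.

**Definition 2.1** (cf. [7]). A nonempty compact set is *ortho-connected* if its intersection with every axis-aligned flat is connected.

**Lemma 2.2.** *For a nonempty compact set $K$, the following are equivalent.*

(a) *$K$ is ortho-connected.*

(b) *Between any two distinct points of $K$ there is a third point of $K$.*

(c) *Any two points of $K$ are joined by a monotone path in $K$.*

*Proof.* The equivalence of (b) and (c) is [9, Proposition 1.7], and (c) clearly implies (a).

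Two closed sets with connected union and connected intersection are connected. Hence property (a) passes from $K$ to $K\cap\{x_i\le c\}$ and $K\cap\{x_i\ge c\}$ when these are nonempty. So $K$ meets every box in a connected set, which gives (b). ∎

In the plane, the ortho-connected sets are therefore exactly the nonempty compact, path-connected, ortho-convex sets.

**Lemma 2.3.** *If $K$ is ortho-connected, then so are the following sets.*

(a) *The image of $K$ under a map each of whose coordinates is a continuous monotone function of a single coordinate.*

(b) *The set $K+[-\varepsilon,\varepsilon]^n$, for $\varepsilon\ge0$.*

(c) *The set $K\cup\gamma$, where $\gamma$ is a monotone path starting at a point $v\in K$ that maximizes on $K$ every coordinate increasing along $\gamma$ and minimizes every coordinate decreasing along $\gamma$. No condition is imposed on coordinates constant along $\gamma$.*

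*Proof.* The maps in (a) preserve monotone paths. Part (b) is a case of [9, Proposition 2.3]. In (c), a monotone path in $K$ ending at $v$ remains monotone when continued along $\gamma$. ∎

The next fact is known (compare [2] and the proof of [9, Proposition 3.4]).

**Lemma 2.4.** *If an ortho-connected set $K$ meets $p+Q_\sigma$ for every $\sigma$, then $p\in K$. Equivalently, $K=\bigcap_\sigma(K-Q_\sigma)$.*

*Proof.* Let $\rho\in\{-1,1\}^{n-1}$. Join points of $K$ in $p+Q_{(\rho,1)}$ and $p+Q_{(\rho,-1)}$ by a monotone path in $K$. It meets the hyperplane $x_n=p_n$ in the orthant of type $\rho$ at $p$. So the section of $K$ by this hyperplane satisfies the hypothesis in one dimension less. The claim follows by induction, since it is obvious on a line. ∎

**Definition 2.5.** A set $H$ is a *lower set of type $\sigma$* if $H-Q_\sigma=H$. A *staircase-halfspace of type $\sigma$* is a finite union of sets
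$$\{x:\sigma_ix_i\le c_i\text{ for all }i\},\qquad c_i\in\mathbb R\cup\{+\infty\}.$$

For $n=2$, the nonempty proper staircase-halfspaces are the staircase-halfplanes of [1]. Closed lower sets correspond to the directed halfspaces of Fink and Wood [6].

**Definition 2.6.** For disjoint compact sets $A$ and $B$, let $\operatorname{sep}(A,B)$ be the least number of staircase-halfspaces whose intersection contains $A$ and is disjoint from $B$. Let $\operatorname{sep}(n)$ be its supremum over all disjoint ortho-connected $A,B\subset\mathbb R^n$.

The separation theorem of [1, Section 4] gives $\operatorname{sep}(2)=1$.

## 3 A Lower Bound for Blaschke-Type Selection in $\mathbb R^n$

A family of nonempty compact sets is *$\delta$-separated* if any two members are at Hausdorff distance at least $\delta$. In this section, the constants implied by $\asymp$ depend only on $n$, and $\delta\to0$. For comparison, we first treat ortho-connected sets.

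**Lemma 3.1.** *The logarithm of the largest size of a $\delta$-separated family of ortho-connected subsets of $[0,1]^n$ is $\asymp\delta^{1-n}$.*

*Proof.* Divide the cube into $N^n$ equal closed cells, where $N=\lfloor1/\delta\rfloor+1$. For each $\sigma$, record the cells that meet $K-Q_\sigma$. This record is determined by $N^{n-2}$ planar lattice paths with $2N$ steps each.

Suppose that $K$ and $K'$ have the same $2^n$ records, and put $C=[-1/N,1/N]^n$. Then $K\subset K'+C-Q_\sigma$ for all $\sigma$, so $K\subset K'+C$ by Lemmas 2.3(b) and 2.4. By symmetry, $d_{\mathcal H}(K,K')<\delta$. This gives the upper bound $2^nN^{n-1}\log4$.

For the lower bound, take $N=\lfloor1/\delta\rfloor$. At least $N^{n-1}/n$ points of $\{1/N,\dots,1\}^n$ have the same coordinate sum. As $F$ runs over the nonempty sets of these points, the sets $(F-Q)\cap[0,1]^n$ are ortho-connected and $\delta$-separated. ∎

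Now let $n\ge3$ and $m\ge1$. Put $Z=\{-m,\dots,-1\}^n$ and $\theta=1/(16m)$, and choose distinct numbers $\kappa(z)\in(0,\theta/n)$ for $z\in Z$. Define
$$p_1(z)=(1-\theta)z_1,\qquad p_j(z)=z_j+j\kappa(z)\quad(j\ge2),$$
$$L(z)=\{p(z)-t\mathbf 1:t\ge0\}\ \cup\ [\,p(z),\,p(z)+\tfrac12e_1\,].$$
Each coordinate of $p(z)-z$ lies in $(0,\frac1{16}]$. For $j\ge2$, we have
$$g_j(z):=p_1(z)-p_j(z)=z_1-z_j-\theta z_1-j\kappa(z)\ \in\ z_1-z_j+(0,\tfrac1{16}).\tag{3.1}$$

**Lemma 3.2.** *If $z\ne z'$, then a point of $L(z)$ and a point of $L(z')$ agree in at most one coordinate.*

*Proof.* For distinct $j,k\ge2$, the difference $u_j-u_k$ equals $z_j-z_k+(j-k)\kappa(z)$ for all $u\in L(z)$. Its values for $z$ and $z'$ differ modulo $1$. So the two points cannot agree in coordinates $j$ and $k$.

Suppose that they agree in coordinates $1$ and $j$. By (3.1), the integer part of $u_1-u_j$ on $L(z)$ is $z_1-z_j$. Hence $z_1-z_j=z_1'-z_j'$. Since $p_j(z)\ne p_j(z')$, we may assume that $p_j(z)<p_j(z')$. Then either $z_1<z_1'$, or $z_1=z_1'$ and $\kappa(z)<\kappa(z')$. In both cases,
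$$g_j(z)-g_j(z')=\theta(z_1'-z_1)+j\bigl(\kappa(z')-\kappa(z)\bigr)>0.$$
Every $u\in L(z)$ satisfies $u_1-u_j\ge g_j(z)$ and $u_j\le p_j(z)$. The first inequality fails on the ray of $L(z')$, and the second fails on its segment. This is a contradiction. ∎

**Theorem 3.3.** *For $n\ge3$ and $m\ge1$, the cube $[0,1]^n$ contains a $\frac1{60m}$-separated family of $2^{m^n}$ polygonal trees whose sections by all axis-aligned flats other than hyperplanes are connected.*

*Consequently, if $M_n(\delta)$ is the largest size of a $\delta$-separated family of compact, path-connected, ortho-convex subsets of $[0,1]^n$, then*
$$\log M_2(\delta)\asymp\delta^{-1},\qquad \log M_n(\delta)\asymp\delta^{-n}\quad(n\ge3).$$

*Proof.* Let $f(u)=(e^{u_1/m},\dots,e^{u_n/m})$ and $S(z)=\{0\}\cup f(L(z))$. Then $S(z)$ is a monotone path in the cube, consisting of a segment from the origin and a segment parallel to $e_1$. For $J\subset Z$, put
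$$X_J=\{0\}\cup\bigcup_{z\in J}S(z).$$
By Lemma 3.2, this is a tree.

Consider a flat that fixes at least two coordinates. If a fixed value is zero, the flat meets $X_J$ in at most the origin. Otherwise it meets at most one $S(z)$, by Lemma 3.2, and the section is connected because $S(z)$ is monotone. Since $n\ge3$, this applies to lines, so $X_J$ is ortho-convex.

Let $z\in J\setminus J'$ and $q=p(z)+\frac12e_1$, and take $u\in L(z')$ with $z'\in J'$. If $u$ is on the segment of $L(z')$, then $\|u-q\|\ge\frac12-\frac1{16}$. If it is on the ray, then the fractional parts of $u_1-u_2$ and $q_1-q_2$ lie in $(0,\frac1{16})$ and $(\frac12,\frac9{16})$, respectively. In both cases, $\|u-q\|\ge\frac18$. As all $q_i\ge-m$, it follows that
$$\|f(u)-f(q)\|\ge\frac{e^{-2}}{8m}>\frac1{60m}.$$
Also $\|f(q)\|\ge e^{-1}$. Hence $d_{\mathcal H}(X_J,X_{J'})\ge1/(60m)$.

This proves the lower bound for $n\ge3$. For the upper bound, two compact sets that meet the same cells of a grid of mesh $1/N$ are within distance $1/N$. The planar case is Lemma 3.1. ∎

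**Example 3.4.** The same trees answer the question of [1] in its literal form. Let $n\ge3$ and $m=3$.

(i) Take $J=\{z,z+e_2\}\subset Z$ and let all the values of $\kappa$ tend to zero. The limit of $X_J$ consists of four segments, none parallel to $e_2$. It contains two points that differ only in the second coordinate, so it is not ortho-convex.

(ii) Take $z=-2\cdot\mathbf 1$, $J=Z\setminus\{z\}$ and $b=f(p(z))\notin X_J$. For every $\sigma$, we have $b\le_\sigma f(p(z+\sigma))\in X_J$. Thus every staircase-halfspace containing $X_J$ contains $b$.

In view of (ii), we study separation for ortho-connected sets from now on.

## 4 Separation of Disjoint Ortho-Connected Sets by Staircase-Halfspaces

Let $A,B\subset\mathbb R^n$ be disjoint ortho-connected sets. For $p\in\mathbb R^n$, put
$$\Sigma(p)=\{\sigma:(p+Q_\sigma)\cap A=\emptyset\}.$$
By Lemma 2.4, $\Sigma(p)\neq\emptyset$ whenever $p\notin A$.

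**Lemma 4.1.** *If a set $E$ of sign vectors meets $\Sigma(b)$ for every $b\in B$, then $\operatorname{sep}(A,B)\le|E|$.*

*Proof.* The function $\max_{\sigma\in E}\operatorname{dist}(b,A-Q_\sigma)$ is continuous and positive on $B$, so it exceeds some $r>0$ there. Let $F\subset A$ be a finite $r$-net. The staircase-halfspace $F+r\sigma-Q_\sigma$ contains $A$ and lies within distance $r$ of $A-Q_\sigma$. The intersection of these sets over $\sigma\in E$ therefore misses $B$. ∎

The projection argument in the next proof is familiar from Lawrence's lopsided sets [8].

**Lemma 4.2.** (a) *$\Sigma(p)=\{\sigma\}$ if and only if $\sigma\in\Sigma(p)$ and each of the $n$ rays $\{p-\lambda\sigma_ie_i:\lambda\ge0\}$ meets $A$.*

(b) *If $\sigma$ and $\rho$ differ in at least two coordinates, then $\Sigma(p)\ne\{\sigma,\rho\}$.*

*Proof.* Suppose that no two members of $\Sigma(p)$ differ in the $i$-th coordinate alone. Then $\pi_iA$ meets every orthant at $\pi_ip$. By Lemma 2.4, $A$ meets the line $p+\mathbb Re_i$.

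This gives necessity in (a), since the other half of the line lies in $p+Q_\sigma$. For sufficiency, each orthant at $p$ other than $p+Q_\sigma$ contains one of the rays.

For (b), suppose that $\Sigma(p)=\{\sigma,\rho\}$, and choose $i$ with $\sigma_i\ne\rho_i$. The line $p+\mathbb Re_i$ meets $A$ but lies in $(p+Q_\sigma)\cup(p+Q_\rho)$, a contradiction. ∎

**Lemma 4.3.** *Let $p,q\in B$ be comparable in the order $\le_\sigma$. If $\Sigma(p)=\{\sigma\}$, then $\sigma\in\Sigma(q)$.*

*Proof.* We may assume that $\sigma=\mathbf 1$. The case $q\ge p$ is obvious, so let $q\le p$.

**Claim.** *If $\Sigma(x)=\{\mathbf 1\}$, $y\le x$ and $\mathbf 1\in\Sigma(y)$, then $\Sigma(y)=\{\mathbf 1\}$.*

Lowering one coordinate at a time, we may assume that $y=x-\lambda e_1$ with $\lambda>0$. Choose $a^i\in A$ on the $i$-th ray from $x$ in Lemma 4.2(a). Since $a^1\notin y+Q$, the point $a^1$ is also on the first ray from $y$.

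For $i\ne1$, a monotone path in $A$ from $a^1$ to $a^i$ stays in the plane $x+\mathbb Re_1+\mathbb Re_i$. Its $i$-th coordinate is at most $x_i$, and its first coordinate passes through $y_1$. So it meets the $i$-th ray from $y$. The claim follows from Lemma 4.2(a).

Now suppose that $\mathbf 1\notin\Sigma(q)$. On a monotone path in $B$ from $p$ to $q$, let $w$ be the first point for which $w+Q$ meets $A$. Then $w\ne p$. By the claim, at every earlier point all the other orthants meet $A$. By compactness, they also do so at $w$. Lemma 2.4 gives $w\in A\cap B$, a contradiction. ∎

**Lemma 4.4.** *Let $K,K'\subset\mathbb R^2$ be ortho-connected, and let $K\cap K'$ be the disjoint union of compact sets $P$ and $N$. Then $(p_1-q_1)(p_2-q_2)$ is nonzero and has the same sign for all $p\in P$ and $q\in N$.*

*Proof.* Since $K\cap K'$ is ortho-convex, no axis-aligned line meets both $P$ and $N$. So the product is nonzero.

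Suppose that its signs at $(p,q)$ and $(p,q')$ differ. Up to symmetry, $q_1<p_1<q_1'$ and $p_2<q_2\le q_2'$. A monotone path in $K$ from $q$ to $q'$ crosses the vertical line through $p$ at height at least $q_2$. Hence $(p_1,q_2)\in K$, and likewise $(p_1,q_2)\in K'$. This point shares an axis-aligned line with $p$ and another with $q$. It can belong to neither $N$ nor $P$, which is impossible.

Thus the sign does not depend on $q$. By symmetry, it does not depend on $p$. ∎

**Theorem 4.5.** *We have $\operatorname{sep}(n)\le2^n$ for all $n$, and $\operatorname{sep}(3)\le6$.*

*Proof.* The first bound follows from Lemma 4.1.

Let $n=3$. Call $\sigma$ *essential* if $\Sigma(p^\sigma)=\{\sigma\}$ for some $p^\sigma\in B$. It suffices to find two inessential sign vectors that differ in at least two coordinates. Indeed, by Lemma 4.2(b), the other six then meet every $\Sigma(b)$, and Lemma 4.1 applies.

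Among any three sign vectors, two differ in at least two coordinates. So we may assume that at least six are essential. In particular, some $\omega$ and $-\omega$ are both essential.

Let $\{i,j,k\}=\{1,2,3\}$. A line parallel to $e_k$ that meets both $A$ and $B$ meets them in disjoint intervals. Thus $\pi_kA\cap\pi_kB$ splits into two disjoint compact sets, according to whether $B$ is above or below $A$. By Lemma 4.2(a), the point $\pi_kp^\sigma$ lies in the first if $\sigma_k=1$ and in the second otherwise.

By Lemma 4.4, all coordinates of $p^\omega-p^{-\omega}$ are nonzero. Let $\tau$ be their sign vector. The same lemma gives, for essential $\sigma$ and $\rho$,
$$\tau_i(p_i^\sigma-p_i^\rho)\cdot\tau_j(p_j^\sigma-p_j^\rho)>0\qquad\text{whenever }\sigma_k\ne\rho_k.\tag{4.1}$$
If $\sigma$ and $\rho$ differ in at least two coordinates, then (4.1) holds for two values of $k$. Hence $p^\sigma$ and $p^\rho$ are comparable in $\le_\tau$.

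Four sign vectors differ from $\tau$ in at least two coordinates, so one of them, say $\rho$, is essential. If $\tau$ were essential, Lemma 4.3 would give $\tau\in\Sigma(p^\rho)=\{\rho\}$. Therefore $\tau$ is inessential. The same argument applies to $-\tau$, and these are the two vectors required. ∎

## 5 Ortho-Connected Sets That Need the Largest Number of Staircase-Halfspaces

We first construct sets that touch at finitely many points with prescribed orientations. Each contact is then replaced by two parallel faces with a narrow gap between them.

**Definition 5.1.** A point $p\in T\cap T'$ is a *$\sigma$-contact* of $(T,T')$ if, for $t\in T$ and $t'\in T'$ near $p$, the relation $t'\le_\sigma t$ implies $t=t'=p$.

Let $E$ be a nonempty set of sign vectors. A pair $(T,T')$ of ortho-connected sets is an *$E$-pair* if:

1. $T\cap T'$ consists of distinct points $p^\sigma$, $\sigma\in E$, and each $p^\sigma$ is a $\sigma$-contact;
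2. whenever two of these points agree in a coordinate, that coordinate is constant on $T\cup T'$ near each of them.

We call a set *polyhedral* if it is a finite union of convex polytopes.

**Lemma 5.2.** *Suppose that there is a polyhedral $E$-pair in $\mathbb R^n$. Then there are disjoint polyhedral ortho-connected sets $A$ and $B$ with the following property. Any family of lower sets whose intersection contains one of them and misses the other has at least $|E|$ members.*

*Proof.* Let $(T,T')$ be the pair. Let $J_\sigma$ be the set of coordinates in which $p^\sigma$ agrees with another contact, and let $I_\sigma$ be its complement. Let $v^\sigma$ be $\sigma$ with its coordinates in $J_\sigma$ replaced by zero.

Choose $R>0$ so small that, for each $i$, distinct numbers among the $p_i^\sigma$ differ by more than $2R$. We also require that the local conditions of Definition 5.1 hold in the cubes $U_\sigma=p^\sigma+[-R,R]^n$. These cubes are disjoint. We have
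$$t\in T,\quad \sigma_i(t_i-p_i^\sigma)\ge0\ \text{ for all }i\in I_\sigma\quad\Longrightarrow\quad t=p^\sigma.\tag{5.1}$$
Otherwise, a monotone path in $T$ from $p^\sigma$ to $t$ would contain a point $\tilde t\in U_\sigma\setminus\{p^\sigma\}$ with $p^\sigma\le_\sigma\tilde t$, contradicting the contact condition. The same statement holds for $T'$ with the inequalities reversed.

**Step 1: shifting and thickening.** Choose piecewise linear functions $\psi_i:\mathbb R\to[-1,1]$ equal to $v_i^\sigma$ on $[p_i^\sigma-R,p_i^\sigma+R]$ for every $\sigma$. Fix $\varepsilon\in(0,R/4)$ so small that:

- each function $\xi\mapsto\xi+2\varepsilon\psi_i(\xi)$ is strictly increasing;
- any $t\in T$ and $t'\in T'$ with $\|t-t'\|\le4\varepsilon$ lie in a common $U_\sigma$.

The map $\Phi(x)=(x_i+2\varepsilon\psi_i(x_i))_i$ preserves the order of each coordinate, and it translates $U_\sigma$ by $2\varepsilon v^\sigma$. Put $m^\sigma=p^\sigma+\varepsilon v^\sigma$. For $\eta\ge0$, put
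$$C_\eta=[-\varepsilon-\eta,\varepsilon+\eta]^n,\qquad A_\eta=T+C_\eta,\qquad B_\eta=\Phi(T')+C_\eta.$$
Both $A_\eta$ and $B_\eta$ are ortho-connected by Lemma 2.3.

Let $x\in A_0\cap B_0$, so that $x$ is within distance $\varepsilon$ of some $t$ and some $\Phi(t')$. Then $t$ and $t'$ lie in a common $U_\sigma$, and $\|t'+2\varepsilon v^\sigma-t\|\le2\varepsilon$. This gives $t'\le_\sigma t$, so $t=t'=p^\sigma$. Consequently,
$$x_i=m_i^\sigma\quad\text{for all }i\in I_\sigma.\tag{5.2}$$

**Step 2: cutting.** By (5.1) and compactness, there is $r\in(0,\varepsilon/2)$ such that, for every $\sigma\in E$,
$$t\in T,\quad \sigma_i(t_i-p_i^\sigma)\ge-2r\ \text{ for all }i\in I_\sigma\quad\Longrightarrow\quad\|t-p^\sigma\|<\varepsilon/2.\tag{5.3}$$
We choose $r$ so that the same holds for $\Phi(T')$ at $\Phi(p^\sigma)$, with $-\sigma_i$ in place of $\sigma_i$.

The compact sets $A_\eta\cap B_\eta$ decrease to $A_0\cap B_0$ as $\eta\downarrow0$. By (5.2), we can fix $\eta\in(0,r)$ such that every $x\in A_\eta\cap B_\eta$ satisfies, for some $\sigma$, the inequalities $|x_i-m_i^\sigma|<r$ for all $i\in I_\sigma$. Put $\theta=\eta/3$ and
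$$O_\sigma=\{x:\sigma_i(x_i-m_i^\sigma)>-r\ \ (i\in I_\sigma),\quad \sigma\cdot(x-m^\sigma)>-\theta\},$$
$$O'_\sigma=\{x:\sigma_i(x_i-m_i^\sigma)<r\ \ (i\in I_\sigma),\quad \sigma\cdot(x-m^\sigma)<\theta\}.$$
These open sets together cover $A_\eta\cap B_\eta$. Hence
$$A=A_\eta\setminus\bigcup_{\sigma\in E} O_\sigma,\qquad B=B_\eta\setminus\bigcup_{\sigma\in E} O'_\sigma$$
are disjoint, compact and polyhedral.

Let $N_\sigma=\{x:\sigma_i(x_i-m_i^\sigma)\ge-r\text{ for all }i\in I_\sigma\}$, a closed set containing $O_\sigma$. If a cube $t+C_\eta$ with $t\in T$ meets $N_\sigma$, then (5.3) applies to $t$. Therefore
$$t_j=p_j^\sigma\quad(j\in J_\sigma),\qquad \sigma_i(x_i-t_i)>0\quad(i\in I_\sigma,\ x\in N_\sigma).\tag{5.4}$$
Such a cube lies in $U_\sigma$, so it meets no other $N_\rho$. Its intersection with $A$ is thus $(t+C_\eta)\setminus O_\sigma$. The symmetric statements hold for $B$.

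**Step 3: ortho-connectedness.** We check Lemma 2.2(b) for $A$; the argument for $B$ is symmetric. Let $x,y\in A$ be distinct. If $x$ lies in no $N_\sigma$, then a monotone path in $A_\eta$ from $x$ to $y$ initially stays in $A$, and we are done.

Let $x\in N_\sigma$. After reflecting coordinates, assume that $\sigma=\mathbf 1$. The complement of $O_\sigma$ is then a lower set of type $\mathbf 1$. Choose $t\in T$ with $x\in t+C_\eta$.

If $y_i<x_i$ for some $i\in I_\sigma$, then $x-\lambda e_i\in t+C_\eta$ for small $\lambda>0$, by (5.4). This is a third point of $A$ between $x$ and $y$.

Otherwise $y\in N_\sigma$. Choose $\tilde t\in T$ with $y\in\tilde t+C_\eta$. By (5.4), we have $\tilde t_i<x_i\le y_i$ on $I_\sigma$ and $\tilde t_j=t_j$ on $J_\sigma$. So $x\in\tilde t+C_\eta$ as well. The monotone path that goes straight from $x$ to the coordinatewise minimum of $x$ and $y$, and then straight to $y$, stays in this cube and avoids $O_\sigma$. It therefore lies in $A$.

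**Step 4: counting.** The cube $D=m^\sigma+[-\eta,\eta]^n$ lies in both $p^\sigma+C_\eta$ and $\Phi(p^\sigma)+C_\eta$. Hence
$$A\cap D=\{x\in D:\sigma\cdot(x-m^\sigma)\le-\theta\},\qquad B\cap D=\{x\in D:\sigma\cdot(x-m^\sigma)\ge\theta\}.$$
Thus $b=m^\sigma+\theta\sigma/n$ belongs to $B$, while $b-2\theta\sigma_ie_i\in A$ for every $i$.

If $\rho\ne\sigma$, choose $i$ with $\rho_i=-\sigma_i$. Then $b\le_\rho b-2\theta\sigma_ie_i$, so every lower set of type $\rho$ containing $A$ contains $b$. A lower set that contains $A$ and misses $b$ must therefore have type $\sigma$ and no other type. This requires a different member of the family for each $\sigma\in E$.

With $A$ and $B$ exchanged, use the point $m^\sigma-\theta\sigma/n$ and the type $-\sigma$. ∎

The next lemma uses a monotone path that moves around a diagonal line. An ortho-connected set placed around the diagonal was used in [4] to study Minkowski sums.

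**Lemma 5.3.** *Let $k\ge3$ and $w\in\mathbb R^k\setminus\mathbb R\mathbf 1$. Let $\rho^1,\dots,\rho^m$ be sign vectors different from $\pm\mathbf 1$, with repetitions allowed. There is a polygonal path $\gamma$ starting at $w$, strictly increasing in every coordinate, that meets $\mathbb R\mathbf 1$ in exactly $m$ points, the $j$-th being a $\rho^j$-contact of $(\mathbb R\mathbf 1,\gamma)$.*

*Proof.* Let $\nu^j$ be the orthogonal projection of $\rho^j$ onto $\mathbf 1^\perp$. The mean of the coordinates of $\rho^j$ lies in $(-1,1)$, so $\rho_i^j\nu_i^j>0$ for all $i$.

Write $w=c\mathbf 1+w'$ with $0\ne w'\in\mathbf 1^\perp$. Since $\dim\mathbf 1^\perp\ge2$, there is a piecewise linear map $F:[0,m+1]\to\mathbf 1^\perp$ such that $F(0)=w'$, $F$ vanishes only at $1,\dots,m$, and $F(s)=|s-j|\nu^j$ near $j$. For large $M$, the path
$$\gamma(s)=(c+Ms)\mathbf 1+F(s)$$
is strictly increasing in every coordinate. It meets the line only at the points $\gamma(j)$.

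Let $t\in\mathbb R\mathbf 1$ and $t'\in\gamma$ be near $\gamma(j)$, with $t'\le_{\rho^j}t$. Then $0\le\nu^j\cdot t'\le\nu^j\cdot t=0$. Equality on the left gives $t'=\gamma(j)$, and equality in the middle gives $t=t'$. ∎

This lemma supplies all orientations except $\pm\mathbf 1$. To obtain those two as well, we use the following core, to which two pairs of paths can be attached. Write points of $\mathbb R^n$ as $(u,y,z)$, with $u\in\mathbb R^{n-2}$ and $y,z\in\mathbb R$.

**Lemma 5.4.** *For $n\ge4$, there are polyhedral ortho-connected sets $T_0,T_0'\subset[0,1]^{n-2}\times\mathbb R^2$ such that:*

(a) *$T_0\cap T_0'$ consists of the $\mathbf 1$-contact $(\mathbf 0,-2,3)$ and the $(-\mathbf 1)$-contact $(\mathbf 1,-3,2)$;*

(b) *$T_0\subset\{y\le1,\ z\ge-1\}$, and $T_0$ contains $(\mathbf 1,1,0)$ and $(\mathbf 0,0,-1)$;*

(c) *$T_0'\subset\{y\le0,\ z\ge0\}$, and $T_0'$ contains $(\mathbf 1,0,0)$ and $(\mathbf 0,0,0)$.*

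*Proof.* In the $(y,z)$-plane, put
$$c_0=(-2,3),\quad c_1=(-3,2),\quad d_0=(0,-1),\quad d_1=(1,0),\quad h=(-1,1),\quad o=(0,0).$$
The point $h$ is the midpoint of both $[c_0,d_0]$ and $[c_1,d_1]$. For planar points $a,a_0,a_1$, define a polytope in the $(s,y,z)$-space by
$$\Delta(a;a_0,a_1)=\operatorname{conv}\{(0,a),(1,a),(0,a_0),(1,a_1)\}.$$
Let
$$K=\Delta(h;c_0,c_1)\cup\Delta(h;d_0,d_1),\qquad K'=\Delta(o;c_0,c_1).$$
The two convex pieces of $K$ lie in $\{y\le-1,\ z\ge1\}$ and $\{y\ge-1,\ z\le1\}$, and both contain $[0,1]\times\{h\}$. Points $(s,a)$ and $(s',a')$ in different pieces are joined by the monotone polygonal path through $(s,h)$. So $K$ is ortho-connected, as is the convex set $K'$.

Let $\alpha,\beta:[0,1]\to\mathbb R^{n-2}$ be injective piecewise linear parametrizations of the polygonal paths
$$\alpha:\ \mathbf 0\to e_1\to\mathbf 1,\qquad \beta:\ \mathbf 0\to\mathbf 1-e_1\to\mathbf 1.$$
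They are monotone. Since $n-2\ge2$, they meet only at their endpoints. Define
$$T_0=\{(\alpha(s),a):(s,a)\in K\},\qquad T_0'=\{(\beta(s),a):(s,a)\in K'\}.$$
These sets are ortho-connected by Lemma 2.3(a), and (b) and (c) are immediate.

They can meet only over $u=\mathbf 0$ or $u=\mathbf 1$. Their sections there are $[c_j,d_j]$ and $[c_j,o]$, with $j=0$ and $j=1$, respectively. These segments meet only at $c_j$. It remains to check the contacts.

Let $t=(\alpha(s),y,z)\in T_0$ and $t'=(\beta(s'),y',z')\in T_0'$ be near $(\mathbf 0,c_0)$, with $t'\le t$. The second coordinate of $\alpha(s)$ is zero, which forces $s'=0$. So $(y',z')\in[c_0,o]$, and $5y'+3z'\ge-1$ with equality only at $c_0$. On the other hand, $(s,y,z)\in\Delta(h;c_0,c_1)$. The function $5y+3z$ takes the values $-1,-9,-2$ at $c_0,c_1,h$. Hence $5y+3z\le-1$, with equality only at the vertex $(0,c_0)$. Since $t'\le t$, both equalities hold, and $t=t'=(\mathbf 0,c_0)$.

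Now let $t$ and $t'$ be near $(\mathbf 1,c_1)$, with $t'\ge t$. The first coordinate of $\alpha(s)$ is $1$, which forces $s'=1$. So $(y',z')\in[c_1,o]$, and $3y'+5z'\le1$ with equality only at $c_1$. The function $3y+5z$ takes the values $9,1,2$ at $c_0,c_1,h$. Hence $3y+5z\ge1$, with equality only at the vertex $(1,c_1)$. As before, $t=t'=(\mathbf 1,c_1)$. ∎

We can now prove the main result.

**Theorem 5.5.** *We have $\operatorname{sep}(3)=6$, and $\operatorname{sep}(n)=2^n$ for all $n\ge4$. Moreover, for each $n\ge3$ there are disjoint polyhedral ortho-connected sets $A,B\subset\mathbb R^n$ with*
$$\operatorname{sep}(A,B)=\operatorname{sep}(B,A)=\operatorname{sep}(n).$$
*For these sets, the number cannot be reduced by allowing arbitrary lower sets in place of staircase-halfspaces.*

*Proof.* By Theorem 4.5 and Lemma 5.2, it suffices to construct a polyhedral $E$-pair with $|E|=6$ when $n=3$, and with $E=\{-1,1\}^n$ when $n\ge4$.

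For $n=3$, apply Lemma 5.3 to the six sign vectors other than $\pm\mathbf 1$. Let $T'$ be the resulting path, and let $T$ be a segment of $\mathbb R\mathbf 1$ containing all the contacts. No two contacts agree in any coordinate, so this is an $E$-pair.

Let $n\ge4$. We attach two legs to each of the sets in Lemma 5.4.

*Upper legs.* These lie in the hyperplane $z=0$. There are $2^n-4$ sign vectors whose first $n-1$ coordinates are not all equal. Apply Lemma 5.3 in the coordinates $(u,y)$ to the list of their restrictions, with $w=(\mathbf 1,0)$. Attach the resulting path to $T_0'$ at $(\mathbf 1,0,0)$. Attach to $T_0$ the segment
$$\{(\lambda\mathbf 1,\lambda,0):1\le\lambda\le\Lambda\},$$
with $\Lambda$ large. Since $z$ is constant on both legs, we obtain one $\sigma$-contact for each of these $2^n-4$ vectors. All of them have $\lambda>1$.

*Lower legs.* These lie in the hyperplane $y=0$. For the two vectors $\sigma=\pm(\mathbf 1,1,-1)$, the restrictions to the coordinates $(u,z)$ are $\pm(\mathbf 1,-1)$. Apply Lemma 5.3 to these two restrictions in the coordinates $(-u,-1-z)$, with $w=(\mathbf 0,-1)$. This change of coordinates only exchanges the two sign vectors. Attach the resulting path to $T_0'$ at $(\mathbf 0,0,0)$. Attach to $T_0$ the segment
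$$\{(-\lambda\mathbf 1,0,-1-\lambda):0\le\lambda\le\Lambda\}.$$
For large $\Lambda$, this gives one contact for each of the two vectors, both with $\lambda>0$.

Let $T$ and $T'$ be the resulting sets. By Lemma 5.4(b) and (c), each upper leg starts at a point of its core where $y$ and all coordinates of $u$ are maximal. After the upper legs are attached, each lower leg starts at a point where $z$ and all coordinates of $u$ are minimal. Two applications of Lemma 2.3(c) show that $T$ and $T'$ are ortho-connected.

Apart from their initial points, the upper legs lie in $\{u_1>1\}$ and the lower legs in $\{u_1<0\}$. So $T\cap T'$ consists only of the contacts already listed. The legs lie in $\{y\ge0\}$, so they do not affect the two contacts of the core. We thus have one contact for each of the
$$(2^n-4)+2+2=2^n$$
sign vectors.

Finally, two contacts agree in a coordinate only if both are on the upper legs and the coordinate is $z$, or both are on the lower legs and the coordinate is $y$. That coordinate is constant on $T\cup T'$ near them. Hence $(T,T')$ is a polyhedral $\{-1,1\}^n$-pair. ∎

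## 6 Concluding Remarks

For $n\ge3$, path-connectedness and ortho-convexity do not improve the order of the metric entropy over that of arbitrary compact sets. They also do not allow separation from a point by staircase-halfspaces. Ortho-connectedness lowers the entropy to order $\delta^{1-n}$ and restores separation, at the exact cost of $6$ staircase-halfspaces in $\mathbb R^3$ and $2^n$ in every higher dimension.

Theorem 5.5 covers all lower sets. It does not cover the more general ortho-halfspaces of [6], whose sections by parallel lines may be rays pointing in opposite directions. Theorem 4.5 gives an upper bound for them, and we leave their exact number open.
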